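# A Short Proof of Kalman Filter Stability for a Given Linearization with Bounded Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the Kalman filter of a given, uniformly observable, time-varying linear system forgets its initial mean exponentially fast. We assume bounded transition matrices, state noise covariances bounded above and away from zero, and a common initial covariance. The proof compares a least squares path with the same path cut off to zero, and uses no gain matrix, Riccati equation or bound on the filter covariance. The result is a corrected form of the main stability theorem of Zhang (2020, Theorem 2). That theorem is false as printed: we show that it can fail when each run computes its own linearization, when the boundedness condition is omitted, and when the initial covariances differ.

**Keywords:** Kalman filter, state space models, least squares, exponential stability

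**JEL codes:** C11, C32

## 1 Introduction

The filter of Kalman (1960) has to be started from a guess about the state, and it is important to know that the guess is eventually forgotten. Zhang (2020) studies this question for a nonlinear filter, which linearizes the model by least squares in every period and then takes a Kalman step. His main stability result, Theorem 2, asserts exponential forgetting when the state is Feller and the linearized system is uniformly observable.

The classical approach, which Zhang follows, is due to Deyst and Price (1968); see also Jazwinski (1970). It bounds the filter covariance from above with a suboptimal estimator, bounds it from below through a dual system, and shows that a Lyapunov function decreases over each window. Anderson and Moore (1981) extend the conclusion to uniformly detectable and stabilizable systems.

The shortest earlier proof we know exploits nondegenerate state noise. An identity between the gain and the Riccati recursion gives a one-step contraction in a norm defined by the filter covariance. See Reif et al. (1999) and, for constant coefficients, Kozdoba et al. (2019). The covariance must still be bounded first, which requires constructing an auxiliary estimator and bounding its variance.

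Another approach treats the filter as an optimization problem. The closest work is Allan and Rawlings (2019), who build a Lyapunov-like function from partial sums of the optimal cost, their infinite-horizon limit, and a storage function for detectability. Rawlings, Quah and Müller (2026) adapt it to prove asymptotic stability for unstabilizable time-invariant systems. Shin and Zavala (2021) obtain exponential decay of sensitivity from singular value bounds on the optimality system. These methods cover problems that ours does not, and need more machinery.

In this paper we use the least squares problem and two elementary inequalities. The difference between two filters is the endpoint of a path of minimal cost. By observability, the squared size of the path at any date is bounded by a multiple of its cost in the preceding window. By minimality, its remaining cost is at most the cost of jumping to zero and staying there. Each window therefore uses up a fixed fraction of the remaining cost. This is the hole-filling device of elliptic theory (Widman, 1971; compare Toupin, 1965). The linear theorem, the least squares formulation and the device are all known. Our contribution is to combine them into a proof with no gain identity, covariance bound, auxiliary estimator or limiting argument.

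Zhang's Theorem 2 cannot be proved as printed, because it is false. We prove it under three conditions: the two runs use the same linear system, they have the same initial covariance, and the transition matrices and state noise covariances are bounded. His proof uses the first two tacitly. The third takes the place of a variance bound that he asserts, and our proof also works whenever that bound holds. We show by examples that none of the three can be omitted. We make no claim about his simulated or non-Gaussian filters.

Section 2 describes the model and the filter. Section 3 states the stability result, Section 4 gives counterexamples, and Section 5 concludes. The complete stability proof consists of Appendices A.1 and A.3.

## 2 Nonlinear and Gaussian state space models

### 2.1 The Model

The state $X_t$ and the observation $Z_t$ satisfy

$$X_{t+1}=F(X_t)+\varepsilon_t, \tag{1}$$

$$Z_t=H_1(X_t)+H_2(X_t)\eta_t. \tag{2}$$

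The noises $\varepsilon_t\sim\mathcal N(0,\Sigma_\varepsilon)$ and $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ and the initial state $X_0\sim\mu=\mathcal N(\mu_0,\Sigma_0)$ are independent and nondegenerate, and $H_2$ is invertible. Let $q>0$ be the smallest eigenvalue of $\Sigma_\varepsilon$.

### 2.2 Filtering approach

Zhang's equations (31)–(32) replace the model by

$$X_{t+1}=B_tX_t+b_t+\tilde\varepsilon_t,\qquad \tilde\varepsilon_t\sim\mathcal N(0,Q_t), \tag{3}$$

$$Z_t=A_tX_t+a_t+\tilde\eta_t,\qquad \tilde\eta_t\sim\mathcal N(0,R_t), \tag{4}$$

with independent noises. Here $B_tx+b_t$ is the least squares approximation of $F$ under the current Gaussian filtering distribution, and $Q_t$ is the residual covariance plus $\Sigma_\varepsilon$. Likewise, $A_tx+a_t$ approximates $H_1$ under the prediction distribution. The matrix $R_t$ is the residual covariance plus $A_{2t}\Sigma_\eta A_{2t}^T$, where $A_{2t}=(E[H_2H_2^T])^{1/2}$ under that distribution. In particular,

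$$Q_t\ge qI,\qquad R_t>0. \tag{5}$$

The filtered mean $\bar X_t$ and covariance $P_t$ follow the Kalman recursion for (3)–(4). It starts from $(\mu_0,\Sigma_0)$, and the first update uses $Z_1$.

Two initial measures $\mu$ and $\nu$ can be compared in two ways. For a *given system*, one sequence of coefficients satisfying (5), for instance the one produced by a reference run, is treated as deterministic and used in both runs. Under *relinearization*, each run computes its own coefficients. Zhang's proof studies only the homogeneous part of one linear recursion, his (166). That part governs the difference of two runs when they share coefficients and gains, so it concerns a given system and a common initial covariance.

We need one standard fact about the filter (Kalman, 1960; Jazwinski, 1970). For a given system and any values of the observations, $\bar X_t^\mu$ is the mean of the Gaussian conditional distribution of $X_t$ given $Z_1,\dots,Z_t$ in (3)–(4) with $X_0\sim\mu$.

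## 3 Stability

Let $\|\cdot\|$ denote the Euclidean norm and its operator norm. For $M>0$, write $|v|_M^2=v^TM^{-1}v$. Put $\Phi_{k,m}=B_{k-1}\cdots B_m$ and $\Phi_{m,m}=I$.

**Definition 1 (Uniform observability)**

The system (3)–(4) is uniformly observable if there are an integer $L\ge0$ and constants $\alpha_1,\alpha_2>0$ such that

$$\alpha_1I\le\sum_{k=m}^{m+L}\Phi_{k,m}^TA_k^TR_k^{-1}A_k\Phi_{k,m}\le\alpha_2I\qquad\text{for all } m\ge1. \tag{6}$$

This is Zhang's Definition 7. We do not need his Feller assumption, or invertibility of $B_t$.

**Assumption 1**

There are finite constants $\beta\ge1$ and $\bar q$ such that $\|B_t\|\le\beta$ and $Q_t\le\bar qI$ for all $t$.

For any path $x=(x_0,x_1,\dots)$, define its residual and its cost in period $k$ by

$$w_k=x_k-B_{k-1}x_{k-1},\qquad c_k=|w_k|_{Q_{k-1}}^2+|A_kx_k|_{R_k}^2.$$

The following lemma says that a path which is cheap over a window is small at the end of it. A related estimate, summed over time, is Lemma 13 of Shin and Zavala (2021).

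**Lemma 1**

*Let a given system (3)–(5) be uniformly observable and satisfy Assumption 1. There is a constant $C$ such that, for every path and every $n>L$,*

$$\|x_n\|^2\le C\,(c_{n-L}+\dots+c_n). \tag{7}$$

**Theorem 1**

*Let a given system (3)–(5) be uniformly observable and satisfy Assumption 1, and fix $\Sigma_0>0$. There are $\kappa,\vartheta>0$ such that, for all $\mu=\mathcal N(\mu_0,\Sigma_0)$ and $\nu=\mathcal N(\nu_0,\Sigma_0)$, all observations and all $t\ge1$,*

$$\|\bar X_t^\mu-\bar X_t^\nu\|\le\kappa\,\|\mu_0-\nu_0\|\,e^{-\vartheta t}. \tag{8}$$

The initial means need not be close. When they differ, doubling $\kappa$ gives the strict inequality in Zhang's (113).

**Remark 1**

The proof of Theorem 1 uses observability and Assumption 1 only through (7). Zhang's argument (his Appendix A.1.1) begins by asserting that a linear estimator of $X_n$ from $Z_{n-L},\dots,Z_n$, exact in the absence of noise, has error covariance at most $CI$ for all $n$. Whenever this is true, (7) holds.

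To see this, set the intercepts to zero. The error is $G\xi$, where $\xi$ stacks the standardized noises in the window and $GG^T\le CI$. Any path solves (3)–(4) with zero observations and with noises $w_k$ and $-A_kx_k$. The estimate is then zero, so $x_n=G\xi$ with $\|\xi\|^2\le c_{n-L}+\dots+c_n$. Our proof therefore covers every given system for which the first step of his is valid.

**Remark 2**

The common initial covariance cannot be omitted. If $\mu_0=\nu_0$, then (8) says that the two filtered means coincide. Yet for a scalar random walk observed with noise, different initial variances give different weights to $Z_1$.

## 4 Examples and discussions

In both models below $F$ is continuous, so the state is Feller, and the linearized systems are uniformly observable. Both therefore satisfy the hypotheses of Zhang's Theorem 2.

### 4.1 Relinearization

**Proposition 1**

*Consider the scalar model with*

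$$F(x)=2x,\qquad H_1(x)=H_2(x)=e^x,\qquad \Sigma_\varepsilon=\Sigma_0=\tfrac1{25},\qquad \Sigma_\eta=\tfrac54e^{-1/5}-1>0.$$

*Every run produces a uniformly observable system that satisfies Assumption 1. Nevertheless, if the observations come from the model and $\mu_0\ne\nu_0$, then under relinearization $|\bar X_t^\mu-\bar X_t^\nu|\to\infty$ almost surely.*

Taking a sequence $\nu_0\to\mu_0$ shows that even local stability, with constants depending on the data, fails. The reason is that the filter eventually overshoots the state. The observations are then negligible relative to their predicted values and cannot pull it back.

### 4.2 Unbounded coefficients

**Proposition 2**

*Consider the model with state $(x,y,r,s)\in\mathbb R^4$ and*

$$F=(y+rs^2,\;4rs^2,\;0,\;0),\qquad H_1=(x,r,s),\qquad H_2=\Sigma_\eta=I_3,\qquad \Sigma_\varepsilon=I_4,\qquad \Sigma_0=\tfrac12I_4.$$

*There are an initial mean $\mu_0$ and a sequence of observations with the following property. For every $h$, the runs from $\mu_0$ and $\nu_0=\mu_0-(0,h,0,0)$ produce the same uniformly observable system, with $B_t$ constant, and $\|\bar X_t^\mu-\bar X_t^\nu\|\ge2^t|h|$.*

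Thus the bound on $Q_t$ cannot be omitted, even when the two runs share a system generated by the filter itself.

For a general system (3)–(5), the bound on $B_t$ cannot be omitted either. Take scalars with $Q_t=R_t=1$. Let $A_t=1$ for even $t$, and let $A_t=0$ and $B_t=1$ for odd $t$. With $L=1$, the sum in (6) equals one whatever the remaining $B_t$ are. Each step multiplies the gap between two runs by $B_t/(1+A_{t+1}^2P_{t+1}^-)$, where $P_{t+1}^-$ is the predicted variance. For even $t$ this factor is $B_t$, and these values can be chosen successively to make the gap unbounded.

## 5 Conclusion

For a given uniformly observable system with bounded dynamics and uniformly nondegenerate state noise, exponential forgetting of the initial mean follows from cutting off a least squares path. The same hypotheses do not give stability when each run computes its own linearization. A theorem for that case needs further conditions, such as control of how the coefficients depend on the current estimate.

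## A Proof

### A.1 Proof of Lemma 1

Put $m=n-L$, $s=(c_m+\dots+c_n)^{1/2}$ and $D=L\beta^L\sqrt{\bar q}$. Each residual in the window has norm at most $\sqrt{\bar q}\,s$. Hence, for $m\le k\le n$,

$$\|x_k-\Phi_{k,m}x_m\|=\Big\|\sum_{j=m+1}^k\Phi_{k,j}w_j\Big\|\le Ds.$$

Keeping only the first term of the sum in (6) shows that $|A_kv|_{R_k}\le\sqrt{\alpha_2}\,\|v\|$ for all $k\ge1$ and all $v$. Since $|A_kx_k|_{R_k}\le s$ in the window, the lower bound in (6) and the triangle inequality give

$$\alpha_1\|x_m\|^2\le\sum_{k=m}^n|A_k\Phi_{k,m}x_m|_{R_k}^2\le(L+1)(1+\sqrt{\alpha_2}\,D)^2s^2.$$

Now (7) follows from $\|x_n\|\le\beta^L\|x_m\|+Ds$. ∎

### A.2 Proof of propositions

#### A.2.1 Proof of Proposition 1

*Step 1: the coefficients.* Clearly $B_t=2$ and $Q_t=1/25$. If $P_{t-1}=1/25$, the prediction distribution is $\mathcal N(2\bar X_{t-1},1/5)$. Under it,

$$\bar Z_t:=Ee^X=e^{2\bar X_{t-1}+1/10},\qquad \operatorname{Cov}(X,e^X)=\bar Z_t/5,\qquad Ee^{2X}=e^{1/5}\bar Z_t^2.$$

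The innovation variance is $(1+\Sigma_\eta)e^{1/5}\bar Z_t^2-\bar Z_t^2=\bar Z_t^2/4$. Therefore

$$P_t=\tfrac15-\tfrac4{25}=\tfrac1{25},\qquad \bar X_t=2\bar X_{t-1}+\tfrac45\,(Z_t/\bar Z_t-1),$$

and by induction these formulas hold for all $t\ge1$. Also $A_t=\bar Z_t$ and $R_t=\bar Z_t^2/4-\bar Z_t^2/5=\bar Z_t^2/20$. With $L=1$, the sum in (6) equals $100$ along every run.

*Step 2: the error recursion.* Put $u_t=2\bar X_{t-1}-X_t$ and $\zeta_t=\frac85e^{-1/10}(1+\eta_t)$. Both runs satisfy

$$u_{t+1}=g_t(u_t),\qquad g_t(u)=2u+\zeta_te^{-u}-\tfrac85-\varepsilon_t.$$

We have $u_1^\mu\ne u_1^\nu$. If $u_t^\mu\ne u_t^\nu$, exactly one value of $\zeta_t$ makes their images equal. Since $\zeta_t$ has a density and is independent of $(u_t^\mu,u_t^\nu)$, almost surely the runs never meet.

*Step 3: divergence.* Consider the event

$$\Omega_n=\{\zeta_n\ge1,\ \varepsilon_n\le-6\}\cap\bigcap_{j\ge1}\{|\zeta_{n+j}|\le j,\ |\varepsilon_{n+j}|\le j\}.$$

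The events in this intersection are independent, each has positive probability, and their complements have summable probabilities. So $\Omega_n$ has positive probability. The $\Omega_n$ are shifts of one event in an i.i.d. sequence, so by the ergodic theorem one of them occurs almost surely.

On $\Omega_n$ both runs have $u_{n+1}\ge4$, because $2u+e^{-u}\ge2-2\log2>0$. For $j\ge1$ and $u\ge j+3$ we have $|\zeta_{n+j}|e^{-u}\le je^{-j-3}<2/5$, and hence

$$g_{n+j}(u)\ge j+4,\qquad g_{n+j}'(u)\ge\tfrac85.$$

By induction, both runs satisfy $u_{n+j}\ge j+3$ for all $j\ge1$. From date $n+1$ on, their nonzero gap $|u_t^\mu-u_t^\nu|=2|\bar X_{t-1}^\mu-\bar X_{t-1}^\nu|$ grows by a factor of at least $8/5$ in each period. ∎

#### A.2.2 Proof of Proposition 2

Take $\mu_0=(0,0,\rho_0,0)$ and $Z_t=(0,2\rho_t,0)$, with the $\rho_t$ chosen below. The last two components of $F$ vanish. So under either filtering distribution at date $t$, the coordinates $r\sim\mathcal N(\rho_t,1/2)$ and $s\sim\mathcal N(0,1/2)$ are independent of each other and of $(x,y)$.

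The least squares approximation of $rs^2$ is then $r/2$, and

$$\sigma_t:=\operatorname{Var}(rs^2)=\rho_t^2/2+3/8.$$

Both runs thus produce the same system, with $R_t=I$, $A(x,y,r,s)=(x,r,s)$ and $B(x,y,r,s)=(y+r/2,2r,0,0)$. Since $Av=ABv=0$ forces $v=0$, condition (6) holds with $L=1$.

Let $\pi_t$ be the filtered variance of $y$, and let $d_t$ be the difference between its two filtered means, so that $d_0=h$. The predicted means at date $t+1$ differ by $(d_t,0,0,0)$. The predicted variance of $x$ is $\pi_t+\sigma_t+1$, and its covariance with $y$ is $4\sigma_t$. The update gives

$$d_{t+1}=-\frac{4\sigma_t}{\pi_t+\sigma_t+2}\,d_t.$$

As $\pi_t$ depends only on $\rho_0,\dots,\rho_{t-1}$, we can choose $\rho_t$ successively so that $\sigma_t=\pi_t+2$. Then $d_{t+1}=-2d_t$. ∎

### A.3 Proof of Theorem 1

*Step 1: least squares.* Fix $t$ and put $d=\mu_0-\nu_0$. Under $\mu$, the conditional density of $(X_0,\dots,X_t)$ given $Z_1,\dots,Z_t$ is Gaussian. Its mean is its mode, which is the unique minimizer of

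$$|x_0-\mu_0|_{\Sigma_0}^2+\sum_{k=1}^t\Big(|w_k-b_{k-1}|_{Q_{k-1}}^2+|A_kx_k+a_k-Z_k|_{R_k}^2\Big).$$

A least squares solution is linear in the data, which here are $(\mu_0,b,Z-a)$. Hence the difference $x$ of the minimizers for $\mu$ and $\nu$ minimizes

$$J(x)=|x_0-d|_{\Sigma_0}^2+c_1+\dots+c_t,$$

and $x_t=\bar X_t^\mu-\bar X_t^\nu$. Along this path let $\mathcal E_n=c_n+\dots+c_t$, with $\mathcal E_{t+1}=0$. Comparison with the zero path gives $\mathcal E_1\le J(0)=|d|_{\Sigma_0}^2$.

*Step 2: cutting off.* Let $L<n\le t$, and replace $x_n,\dots,x_t$ by zero. The terms of $J$ before $c_n$ do not change, those after $c_n$ vanish, and $c_n$ becomes $|B_{n-1}x_{n-1}|_{Q_{n-1}}^2=|x_n-w_n|_{Q_{n-1}}^2$. Minimality, (5) and (7) give

$$\mathcal E_{n+1}\le\mathcal E_n\le|x_n-w_n|_{Q_{n-1}}^2\le\frac2q\|x_n\|^2+2c_n\le\gamma\,(\mathcal E_{n-L}-\mathcal E_{n+1}),$$

where $\gamma=2+2C/q$. Thus

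$$\mathcal E_{n+1}\le\lambda\,\mathcal E_{n-L},\qquad\lambda=\frac{\gamma}{1+\gamma}<1.$$

For $t>L$, we apply (7) at $n=t$ and iterate this inequality:

$$\|\bar X_t^\mu-\bar X_t^\nu\|^2\le C\,\mathcal E_{t-L}\le C\,\lambda^{\lfloor t/(L+1)\rfloor-1}\,|d|_{\Sigma_0}^2.$$

This is (8) with $\vartheta=\log(1/\lambda)/(2L+2)$. For each of the finitely many $t\le L$, Step 1 shows that $x_t$ is a linear function of $d$ that does not depend on the observations. Enlarging $\kappa$ covers these dates. ∎
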